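# A nearly optimal discretisation method for combined semi-infinite and semi-definite programming with smooth constraint matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang, Teo and Wu proved, without a rate, that an adaptive discretisation algorithm for combined semi-infinite and semi-definite programming converges. We give a convex rule for choosing the inexact solution of each subproblem, and prove that it yields a rate. Suppose that the first subproblem has a compact feasible set, that the data are normalised, and that the dual problem has no gap and has an optimal multiplier of total mass $\Lambda$. Let the $n\times n$ constraint matrix have Hölder smoothness $s$, in the spectral norm, on an $m$-dimensional cube. Then accuracy $\epsilon$ is reached in $O((1+\Lambda)\epsilon^{-2m/(m+2s)}\log 2n)$ iterations, apart from those in which the search for a violated constraint is still too coarse. Without the rule, order $\epsilon^{-m/s}$ iterations can be needed. For large $n$, no method that adds one constraint per iteration can make the value of the discretised problem converge faster in the worst case, except by the factor $\log 2n$.

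## 1. Introduction

We write $S^n$ for the space of real symmetric matrices of order $n$, and $A\bullet B=\operatorname{tr}(AB)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. The subject of this paper is the problem

$$
\sup\ C\bullet X\quad\text{s.t.}\quad
\begin{cases}
A_i\bullet X=a_i,& i=1,\dots,l,\\
B(t)\bullet X\le b(t),& t\in T,\\
X\succeq0.
\end{cases}
\tag{SISDP}
$$

Its optimal value is $v^*$, and the violation of a matrix $X$ is

$$\nu(X)=\max\Big\{0,\ \sup_{t\in T}\big(B(t)\bullet X-b(t)\big)\Big\}.$$

For $T=[0,1]^m$ and $s>0$, we call $B$ *$s$-smooth with constant $L$* if its partial derivatives of order $\lceil s\rceil-1$ satisfy

$$\|\partial^\alpha B(t)-\partial^\alpha B(t')\|\le L|t-t'|^{s-\lceil s\rceil+1}.$$

Thus $1$-smooth means Lipschitz. Two special cases show why it is natural to measure $X$ by its trace and $B$ in the spectral norm.

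EXAMPLE 1.1. The semi-infinite eigenvalue problem of [4, Section 4.2] leads to (SISDP) with $b=0$ and the single equality $\operatorname{tr}X=1$.

EXAMPLE 1.2. With diagonal data and the same equality, (SISDP) is a semi-infinite linear programme over the simplex. The matrix $B$ is $s$-smooth with constant $L$ exactly when each diagonal entry is. In the Frobenius norm the constant could be $\sqrt n$ times larger.

Li, Yang, Teo and Wu [4] proposed an algorithm for (SISDP) on an interval. It solves a discretised problem inexactly, adds the most violated constraint on a grid, and repeats. Their Theorem 3.1 states that, if the first discretised problem has a compact feasible set, then accumulation points exist and are optimal. It gives no bound on the number of iterations.

A relaxed cutting plane method followed in [3]. Okuno and Fukushima [8] later gave a path-following method with local superlinear convergence under regularity conditions. For general convex semi-infinite problems, Mutapcic and Boyd [6] bound the number of added constraints by a quantity exponential in the number of variables. Oustry and Cerulli [9] obtain the rate $O(1/k)$ when the objective is strongly convex. Rates for fixed grids are due to Still [12].

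For a linear objective and normalised data, the best general bounds known to us on the number of cuts come from two sources.

1. Volume methods [13, 14] need $O(n^2\log(n/\epsilon))$ cuts. If all $B(t)$ lie within $O(\epsilon)$ of a subspace of dimension $d$, then $n^2$ can be replaced by $d$. For $s$-smooth data this gives order $\epsilon^{-m/s}$, up to a logarithm.
2. Entropy methods [1, 7, 15] need $O(\epsilon^{-2}\log n)$ cuts. This bound does not improve with smoothness.

We show that the two gains can be had together. The matrices $B(t)$ need only lie within $\epsilon\sqrt d$ of a $d$-dimensional subspace for about $d\log(n/\epsilon)$ cuts to suffice. Theorem 3.1 makes this precise for the scheme of [4] with a particular choice of inexact solutions, under the compactness and duality assumptions made there. Its bound carries a factor $1+\Lambda$, where $\Lambda$ is the mass of an optimal multiplier. Theorem 3.2 gives a variant that needs no dual solution.

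For $s$-smooth data, the exponent of $1/\epsilon$ falls from $\min\{2,m/s\}$ to

$$\theta=\frac{2m}{m+2s},\qquad\text{that is,}\qquad \frac1\theta=\frac12+\frac sm .$$

For Lipschitz data on an interval, $\epsilon^{-1}$ becomes $\epsilon^{-2/3}$. We also prove that, for large $n$, $\theta$ is the best possible exponent for approximating $v^*$ by discretised problems.

The exponent $1/2+s/m$ is familiar in approximation theory. Makovoz [5] and Siegel and Xu [11] obtain it by sparsifying a known combination of dictionary elements. In [10] it is attained by the orthogonal greedy algorithm, which works in a Hilbert space with coefficients of either sign. Here the multipliers must be nonnegative, the norm is not Euclidean, and the indices are supplied by a search for violated constraints.

Our rule combines entropy regularisation, as in [1, 15], with a determinant term modelled on inscribed ellipsoids and the volumetric barrier [13, 14]. A related Euclidean combination of a regulariser and a determinant occurs in [2]. The new ingredient is that the vectors inside the determinant depend on $X^{1/2}$, and that a multiple of the entropy independent of $n$ restores the convexity lost in this way.

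Section 2 describes the algorithm and Section 3 analyses it. Section 4 contains the rates for smooth data and the lower bounds.

## 2. Discretisation algorithm

Until Section 4, $T$ is an arbitrary nonempty set, $B$ is bounded and $b$ is arbitrary. For finite $E\subset T$ put

$$M(E)=\{X\succeq0:\ A_i\bullet X=a_i\ (i=1,\dots,l),\ \ B(t)\bullet X\le b(t)\ (t\in E)\},$$

and let $v(E)$ be the supremum of $C\bullet X$ on $M(E)$. We use two assumptions, both taken from [4].

**(A1)** (SISDP) is feasible, and $M(E_1)$ is compact for a given finite set $E_1$.

**(A2)** The dual problem attains the value $v^*$. That is, there are $z\in\mathbb R^l$ and a finitely supported $y\ge0$ with

$$\sum_i z_iA_i+\sum_t y(t)B(t)\succeq C,\qquad \sum_i z_ia_i+\sum_t y(t)b(t)=v^*.$$

After rescaling, we may and do assume that

$$\operatorname{tr}X\le1\ \text{ on } M(E_1),\qquad \|C\|\le1,\qquad \|B(t)\|\le1\ \text{ on } T.\tag{2.1}$$

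All accuracies refer to this scale. Under (A2) we put $\Lambda=\sum_t y(t)$. Taking the inner product of the dual inequality with $X$ gives

$$C\bullet X\le v^*+\Lambda\,\nu(X)\qquad(X\in M(E_1)).\tag{2.2}$$

Let $0<\eta\le1$ and $d\ge1$. An *$\eta$-model of size $d$* is a decomposition in $S^n$ of the form

$$B(t)=\sum_{i=1}^d\psi_i(t)B_i+R(t),\qquad \|B_i\|\le1,\quad|\psi_i(t)|\le2,\quad\|R(t)\|\le\eta\sqrt d.\tag{2.3}$$

Such a model exists whenever every $B(t)$ lies within $\eta\sqrt d$ of one subspace of dimension at most $d$. Indeed, a nearest point of the subspace to $B(t)$ has norm at most $2$. It can be expanded in an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. In particular, there are always models of sizes $n^2$ and $\lceil\eta^{-2}\rceil$.

Fix a model and a finite set $E\supset E_1$. For $X\in M(E)$ define

$$\sigma(X,t)=b(t)-B(t)\bullet X+\eta,\qquad
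\phi(X,t)=\Big(\psi(t),\ \frac{R(t)X^{1/2}}{\sqrt{2d}}\Big)\in\mathbb R^d\oplus\mathbb R^{n\times n}.$$

We regard $\phi$ as a column vector, with the Frobenius inner product on its second block. By (2.1) and (2.3), this block has squared norm at most $\eta^2/2$. Also $\sigma(X,t)\ge\eta$ for $t\in E$. For $w\in\mathbb R_+^E$ let

$$\ell_E(X,w)=\log\det\Big(I+\sum_{t\in E}w_t\,\phi(X,t)\phi(X,t)^T\Big)-\sum_{t\in E}w_t\,\sigma(X,t)^2 .$$

With $h(X)=\operatorname{tr}(X\log X)$, we set

$$V_E(X)=\max_{w\ge0}\ell_E(X,w),\qquad F_E(X)=104\,d\,h(X)+V_E(X),$$

$$\Theta=1+104\,d\,(1+\log n)+d\log(1+8d/\eta^2).\tag{2.4}$$

LEMMA 2.1. *The maximum defining $V_E(X)$ is attained. Let $w$ be a maximiser, write $\phi_t=\phi(X,t)$ and $\sigma_t=\sigma(X,t)$, and put $H=I+\sum_t w_t\phi_t\phi_t^T$. Then*

$$w_t\,\phi_t^TH^{-1}\phi_t=w_t\sigma_t^2\quad(t\in E),\qquad\quad \eta^2\sum_t w_t\le2d.\tag{2.5}$$

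*The function $F_E$ is continuous on $M(E)$. Its values lie in an interval of length $\Theta-1$ that does not depend on $E$.*

PROOF. Since $\sigma_t\ge\eta$, we have $\ell_E(X,w)\to-\infty$ as $|w|\to\infty$. So a maximiser exists, and the equations in (2.5) are its complementarity conditions.

The sum of their left sides is $\operatorname{tr}(I-H^{-1})$. Use $I-H^{-1}\preceq I$ on the first diagonal block and $I-H^{-1}\preceq H-I$ on the second. This gives

$$\eta^2\sum_t w_t\le\operatorname{tr}(I-H^{-1})\le d+\frac{\eta^2}{2}\sum_t w_t,$$

which proves (2.5). The maximum may therefore be taken over a fixed compact set, so $V_E$ is continuous.

Let $H_1,H_2$ be the diagonal blocks of $H$. Fischer's inequality gives $\det H\le\det H_1\det H_2$. We have $\log\det H_2\le\operatorname{tr}(H_2-I)\le\sum_t w_t\sigma_t^2$. Since $|\psi(t)|^2\le4d$, we also have

$$\log\det H_1\le d\log(\operatorname{tr}H_1/d)\le d\log(1+8d/\eta^2).$$

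Hence $0\le V_E\le d\log(1+8d/\eta^2)$. Finally, $-1-\log n\le h(X)\le0$ when $\operatorname{tr}X\le1$. ∎

The algorithm runs in stages $j=0,1,\dots$. Stage $j$ uses $\eta_j=2^{-j}$ and an $\eta_j$-model of size $d_j\le n^2$. The corresponding function and constant are $F^j_E$ and $\Theta_j$. Throughout, $\kappa=10^{-4}$.

DISCRETISATION ALGORITHM. Let $\gamma_k\ge0$ be given search tolerances with $\gamma_k\to0$.

*Step 1.* Start from $E_1$, with $k=1$ and $j=0$.

*Step 2.* Find $X_k\in M(E_k)$ that minimises

$$G_k(X)=F^j_{E_k}(X)-\frac{\Theta_j}{\eta_j}\,C\bullet X$$

over $M(E_k)$ to within $\kappa/2$.

*Step 3.* Find $t_k\in T$ such that $u_k=B(t_k)\bullet X_k-b(t_k)$ is within $\gamma_k$ of $\sup_{t\in T}(B(t)\bullet X_k-b(t))$.

*Step 4.* If $u_k>0$, put $E_{k+1}=E_k\cup\{t_k\}$. Otherwise put $E_{k+1}=E_k$.

*Step 5.* If $u_k\le\eta_j$ and $\gamma_k\le\eta_j$, record $k_j=k$ and increase $j$ by one. In either case, increase $k$ by one and return to Step 2.

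Compare $X_k$ with a maximiser of $C\bullet X$ on $M(E_k)$. By Lemma 2.1, during stage $j$ we have

$$C\bullet X_k\ge v(E_k)-\eta_j\ge v^*-\eta_j.\tag{2.6}$$

Thus $X_k$ is an inexact optimal solution of the ordinary discretised problem.

REMARK 2.1. In [4], $T$ is an interval and Step 3 is carried out on a dyadic grid of level at least $k$. For continuous $B$ and $b$, a modulus of continuity then supplies the numbers $\gamma_k$. For Hölder continuous data they decrease geometrically. With this search, the only changes to the scheme of [4] are that Step 2 prescribes which inexact solution to take, and that the tolerance is lowered adaptively.

REMARK 2.2. Lemma 3.3 shows that Step 2 is a convex problem. It has the same feasible set as the subproblem in [4], but a nonlinear objective. Evaluating $V_E$ is a concave maximisation in $|E|$ variables. Our bounds count iterations, and hence added constraints. They do not count arithmetic operations.

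## 3. Convergence analysis

We first record a standard property of the entropy.

LEMMA 3.1. *Let $X_+,X_-\succeq0$ and $X_0=(X_++X_-)/2$. Then*

$$h(X_+)+h(X_-)-2h(X_0)\ge\sum_\pm\|X_\pm^{1/2}-X_0^{1/2}\|_F^2 .$$

PROOF. Restricting to the range of $X_0$, we may assume that $X_0$ is positive definite. The left side is the sum, over $X=X_\pm$, of $\operatorname{tr}(X\log X-X\log X_0-X+X_0)$. Let $(\lambda_i,x_i)$ and $(\mu_j,x'_j)$ be orthonormal eigensystems of $X$ and $X_0$. The trace equals

$$\sum_{i,j}(x_i^Tx'_j)^2\big(\lambda_i\log(\lambda_i/\mu_j)-\lambda_i+\mu_j\big).$$

From $\log u\le u-1$ we get $\lambda\log(\lambda/\mu)\ge2\lambda-2\sqrt{\lambda\mu}$. So the sum is at least

$$\sum_{i,j}(x_i^Tx'_j)^2(\sqrt{\lambda_i}-\sqrt{\mu_j})^2=\|X^{1/2}-X_0^{1/2}\|_F^2.\qquad∎$$

For a real matrix $\Phi$ with rows $\Phi_t$, put

$$f(\Phi)=\log\det(I+\Phi^T\Phi),\qquad p_t(\Phi)=\Phi_t(I+\Phi^T\Phi)^{-1}\Phi_t^T .$$

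LEMMA 3.2. *For matrices of a common size, the following hold.*

(i) *For every real vector $u$, $f(\operatorname{diag}(e^{u_t})\Phi)\ge f(\Phi)+2\sum_t u_t\,p_t(\Phi)$.*

(ii) *$\sum_t\big(\sqrt{p_t(\Phi')}-\sqrt{p_t(\Phi)}\big)^2\le2\|\Phi'-\Phi\|_F^2$.*

(iii) *If $\Phi_+\Phi_+^T+\Phi_-\Phi_-^T=2\Phi\Phi^T$, then*

$$f(\Phi_+)+f(\Phi_-)\ge2f(\Phi)-3\sum_\pm\|\Phi_\pm-\Phi\|_F^2 .$$

PROOF. Write $H=I+\Phi^T\Phi$.

(i) Expansion in principal minors shows that the left side is

$$\log\sum_J\exp\Big(2\sum_{t\in J}u_t\Big)\det(\Phi\Phi^T)_{JJ},$$

where $J$ runs over all sets of rows. The minors are nonnegative, so this function of $u$ is convex. Its gradient at $0$ is $(2p_t(\Phi))_t$.

(ii) The columns of $N=\binom{\Phi}{I}H^{-1/2}$ are orthonormal. Let $\Pi=NN^T$, and define $\Pi'$ from $\Phi'$ in the same way. Then $\sqrt{p_t(\Phi)}=|\Pi e_t|$, so the sum in (ii) is at most $\|\Pi-\Pi'\|_F^2$. The two projections have equal rank, so this equals $2\|(I-\Pi')N\|_F^2$. Since $(I-\Pi')\binom{\Phi'}{I}=0$,

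$$(I-\Pi')N=(I-\Pi')\binom{\Phi-\Phi'}{0}H^{-1/2}.$$

The right side has Frobenius norm at most $\|\Phi-\Phi'\|_F$.

(iii) At any matrix $\Phi$, the second derivative of $f$ in a direction $\Xi$ is

$$2\operatorname{tr}(H^{-1}\Xi^T\Xi)-\|H^{-1/2}(\Phi^T\Xi+\Xi^T\Phi)H^{-1/2}\|_F^2 .$$

This is at least $-4\|\Xi\|_F^2$, because $\|\Phi H^{-1/2}\|\le1$ and $\|H^{-1/2}\|\le1$. With $S=(I+\Phi\Phi^T)^{-1}$, Taylor's formula gives

$$f(\Phi+\Xi)\ge f(\Phi)+\operatorname{tr}\big(S(\Xi\Phi^T+\Phi\Xi^T)\big)-2\|\Xi\|_F^2 .$$

Apply this to $\Xi_\pm=\Phi_\pm-\Phi$ and add. By hypothesis,

$$\sum_\pm(\Xi_\pm\Phi^T+\Phi\Xi_\pm^T)=-\sum_\pm\Xi_\pm\Xi_\pm^T .$$

Since $0\preceq S\preceq I$, the result follows. ∎

The next lemma is the main step. It will show that each cut of depth $\eta$ raises the minimum in Step 2 by an absolute constant.

LEMMA 3.3. *Fix an $\eta$-model. Let $X_\pm\in M(E)$ and $X_0=(X_++X_-)/2$.*

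(i) *We have $F_E(X_+)+F_E(X_-)\ge2F_E(X_0)$. Hence $F_E$ is convex.*

(ii) *If some $\tau\in T$ satisfies $B(\tau)\bullet X_-\ge b(\tau)+\eta$ and $B(\tau)\bullet X_+\le b(\tau)$, then*

$$F_{E\cup\{\tau\}}(X_+)+F_E(X_-)\ge2F_E(X_0)+\kappa .$$

PROOF. (i) Let $w$ attain $V_E(X_0)$. For $t\in E$ write

$$\sigma_t=\sigma(X_0,t),\qquad \sigma(X_\pm,t)=\sigma_t(1\pm\delta_t).$$

These numbers are positive, so $|\delta_t|<1$. Let $\Phi$ and $\Phi_\pm$ have rows $\sqrt{w_t}\,\phi(X_0,t)^T$ and $\sqrt{w_t}\,\phi(X_\pm,t)^T$. Put $p_t=p_t(\Phi)$ and $p_t^\pm=p_t(\Phi_\pm)$. By (2.5), $p_t=w_t\sigma_t^2$. Define

$$q=\sum_t p_t\delta_t^2,\qquad \zeta=d\sum_\pm\|X_\pm^{1/2}-X_0^{1/2}\|_F^2 .$$

By (2.3) and (2.5),

$$\sum_\pm\|\Phi_\pm-\Phi\|_F^2\le\frac{\eta^2}{2}\Big(\sum_t w_t\Big)\frac{\zeta}{d}\le\zeta.\tag{3.1}$$

Moreover,

$$\phi(X,t)^T\phi(X,t')=\psi(t)^T\psi(t')+\frac{\operatorname{tr}(R(t)XR(t'))}{2d}$$

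is affine in $X$. So Lemma 3.2(iii) applies and gives

$$f(\Phi_+)+f(\Phi_-)\ge2f(\Phi)-3\zeta.\tag{3.2}$$

At $X_\pm$ we use the weights $w_t^\pm=w_te^{\mp2\delta_t}$. For $|\delta|\le1$,

$$0\le(1+\delta)e^{-\delta}=1-\int_0^\delta xe^{-x}\,dx\le1-\frac{\delta^2}{6}.$$

Hence $w_t^\pm\sigma(X_\pm,t)^2\le p_t(1-\delta_t^2/6)$. Together with Lemma 3.2(i), this yields

$$\ell_E(X_\pm,w^\pm)\ge f(\Phi_\pm)\mp2\sum_t\delta_tp_t^\pm-\sum_t p_t+\frac q6.\tag{3.3}$$

Put $\alpha_t^\pm=\sqrt{p_t^\pm}-\sqrt{p_t}$. Then

$$|\delta_t|\,|p_t^\pm-p_t|\le2|\delta_t|\sqrt{p_t}\,|\alpha_t^\pm|+(\alpha_t^\pm)^2\le\frac{p_t\delta_t^2}{24}+25(\alpha_t^\pm)^2 .$$

By Lemma 3.2(ii) and (3.1), $\sum_{t,\pm}(\alpha_t^\pm)^2\le2\zeta$. Therefore

$$2\Big|\sum_t\delta_t(p_t^+-p_t^-)\Big|\le\frac q6+100\zeta .$$

Add the two inequalities (3.3). Using (3.2) and $V_E(X_0)=f(\Phi)-\sum_t p_t$, we obtain

$$\sum_\pm\ell_E(X_\pm,w^\pm)\ge2V_E(X_0)+\frac q6-103\zeta .$$

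Lemma 3.1 now gives

$$\sum_\pm\big(104\,d\,h(X_\pm)+\ell_E(X_\pm,w^\pm)\big)\ge2F_E(X_0)+\frac q6+\zeta.\tag{3.4}$$

This proves the midpoint inequality, and convexity follows by continuity.

(ii) Note that $\tau\notin E$. If $q/6+\zeta\ge\kappa$, give $\tau$ the weight zero and use (3.4). Suppose then that $q/6+\zeta<\kappa$. Put

$$\phi_t=\phi(X_+,t),\qquad H=I+\sum_{t\in E}w_t^+\phi_t\phi_t^T,\qquad \bar\sigma=\sigma(X_+,\tau)\ge\eta .$$

We bound $\phi_\tau^TH^{-1}\phi_\tau$ from below by means of a test vector. Let $Z=X_+^{1/2}-X_0^{1/2}$ and $\Delta=X_+-X_0$. Then $d\|Z\|_F^2\le\zeta$, and

$$\Delta=X_+^{1/2}Z+ZX_0^{1/2}=X_+^{1/2}Z+ZX_+^{1/2}-Z^2 .$$

The first expression shows that $\|\Delta\|_1\le2\|Z\|_F$. So the vector

$$x=\big((B_i\bullet\Delta)_{i=1}^d,\ 2\sqrt{2d}\,Z\big)$$

satisfies $|x|^2\le4\zeta+8\zeta=12\zeta$. The second expression shows that, for all $t\in T$,

$$\phi_t^Tx=B(t)\bullet\Delta+R(t)\bullet Z^2,\qquad|R(t)\bullet Z^2|\le\eta\zeta/\sqrt d.\tag{3.5}$$

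For $t\in E$ we have $B(t)\bullet\Delta=-\sigma_t\delta_t$ and $w_t^+\le e^2w_t$. Thus, by (2.5),

$$
\begin{aligned}
x^THx&\le12\zeta+2e^2\sum_{t\in E}w_t\big(\sigma_t^2\delta_t^2+\eta^2\zeta^2/d\big)\\
&\le12\zeta+15q+30\zeta^2\le90\kappa<\tfrac1{64}.
\end{aligned}
$$

On the other hand, $\sigma(X_-,\tau)\le0$, so

$$-2B(\tau)\bullet\Delta=\sigma(X_+,\tau)-\sigma(X_-,\tau)\ge\bar\sigma .$$

By (3.5), $|\phi_\tau^Tx|\ge\bar\sigma/2-\eta\zeta\ge\bar\sigma/4$. The Cauchy–Schwarz inequality gives

$$\phi_\tau^TH^{-1}\phi_\tau\ge\frac{(\phi_\tau^Tx)^2}{x^THx}\ge4\bar\sigma^2 .$$

Extend $w^+$ by giving $\tau$ the weight $\bar\sigma^{-2}$. This multiplies the determinant by $1+\bar\sigma^{-2}\phi_\tau^TH^{-1}\phi_\tau\ge5$, and it increases the subtracted sum by $1$. Hence

$$V_{E\cup\{\tau\}}(X_+)\ge\ell_E(X_+,w^+)+\log5-1 .$$

Since $\log5-1>\kappa$, the claim follows from (3.4). ∎

Let $r(\eta)$ be the number of indices $k$ with $\gamma_k>\eta$. It is zero for an exact search. It is $O(\log(2/\eta))$ for the grids of [4] when $B$ and $b$ are Hölder continuous.

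THEOREM 3.1. *Assume (A1), (A2) and (2.1). Then every stage of the algorithm ends, the sequence $\{X_k\}$ has accumulation points, and each of them solves (SISDP). At the end of stage $j$,*

$$\nu(X_{k_j})\le2\eta_j,\qquad C\bullet X_{k_j}\ge v^*-\eta_j,\qquad 0\le v(E_{k_j})-v^*\le(1+2\Lambda)\eta_j.\tag{3.6}$$

*Moreover, with an absolute constant $c$,*

$$k_j\le r(\eta_j)+c\,(1+\Lambda)\sum_{i=0}^j d_i\log\frac{2n}{\eta_i}.\tag{3.7}$$

PROOF. If stage $j$ ends, Steps 3 and 5 give $\nu(X_{k_j})\le2\eta_j$. The rest of (3.6) follows from (2.2) and (2.6). Consequently, the first iteration $k'$ of any stage $j$ satisfies

$$v(E_{k'})-v^*\le(2+4\Lambda)\eta_j.\tag{3.8}$$

For $j=0$ this holds because $|C\bullet X|\le1$ on $M(E_1)$.

Within stage $j$, let $\pi_k$ be the minimum of $G_k$ on $M(E_k)$. Enlarging $E$ shrinks $M(E)$ and does not decrease $F_E$, so $\pi_k$ is nondecreasing. Every $M(E_k)$ contains an optimal solution of (SISDP). By Lemma 2.1 and (3.8), it follows that

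$$\pi_k-\pi_{k'}\le\Theta_j+\frac{\Theta_j}{\eta_j}\big(v(E_{k'})-v^*\big)\le(3+4\Lambda)\Theta_j.\tag{3.9}$$

An iteration of stage $j$ falls into one of two cases.

*Case 1: $u_k>\eta_j$.* The stage continues. Apply Lemma 3.3(ii) with $X_-=X_k$, $\tau=t_k$, and $X_+$ an exact minimiser of $G_{k+1}$. The linear terms cancel at the midpoint, so

$$\pi_{k+1}+G_k(X_k)\ge2G_k\big((X_++X_-)/2\big)+\kappa\ge2\pi_k+\kappa .$$

Since $G_k(X_k)\le\pi_k+\kappa/2$, we get $\pi_{k+1}\ge\pi_k+\kappa/2$. By (3.9), this case occurs at most $2(3+4\Lambda)\Theta_j/\kappa$ times in the stage.

*Case 2: $u_k\le\eta_j$.* Either the stage ends or $\gamma_k>\eta_j$. In stages $0,\dots,j$ together, the second alternative occurs at most $r(\eta_j)$ times.

So every stage ends. Since $d_i\le n^2$, (2.4) gives $\Theta_i=O(d_i\log(2n/\eta_i))$, and summation proves (3.7).

Accumulation points exist by (A1). Let $k<k''$. Either $u_k\le0$, or $X_{k''}$ satisfies the constraint indexed by $t_k$. In both situations,

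$$\nu(X_k)\le\gamma_k+\|X_k-X_{k''}\|_1 .$$

The function $\nu$ is Lipschitz, so it vanishes at every accumulation point. Such a point is therefore feasible, and it is optimal by (2.6). ∎

For a fixed accuracy, assumption (A2) and the factor $1+\Lambda$ can be removed by the usual device of cutting on the objective as well.

THEOREM 3.2. *Assume (A1) and (2.1), and let an $\eta$-model of size $d\le n^2$ be given. Then a matrix $X\in M(E_1)$ with $\nu(X)\le2\eta$ and $C\bullet X\ge v^*-\eta$ can be found in $O(d\log(2n/\eta))$ iterations, with an absolute implied constant. Each iteration solves one convex subproblem, makes one search with tolerance $\eta$, and adds one constraint.*

PROOF. Enlarge the index set so that it also indexes the inequalities $-C\bullet X\le\beta$, for $\beta\in\mathbb R$. Adjoining $B_{d+1}=C$ gives an $\eta$-model of size $d+1$ for the enlarged family. Lemmas 2.1 and 3.3 apply to it, since their proofs do not use feasibility of the whole family.

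While $M(E_k)$ is nonempty, let $X_k$ minimise $F_{E_k}$ on it to within $\kappa/2$. Carry out Step 3 on the original index set, with tolerance $\eta$. If $u_k>\eta$, add $t_k$. Otherwise store $X_k$ and add the constraint $C\bullet X\ge C\bullet X_k+\eta$.

In both cases $X_k$ violates the new constraint by at least $\eta$. As in Case 1 above, the minimum rises by at least $\kappa/2$ unless the feasible set becomes empty. By Lemma 2.1, it becomes empty after at most $1+2\Theta/\kappa$ iterations.

At that time an optimal solution of (SISDP) has been excluded, and only an objective cut can exclude it. So some stored matrix satisfies $C\bullet X_k+\eta>v^*$. Every stored matrix has $\nu(X_k)\le2\eta$, and we return the one with the largest objective value. ∎

REMARK 3.1. The choices $d=n^2$ and $d=\lceil\eta^{-2}\rceil$ recover the volume bound and, up to the logarithm, the entropy bound of Section 1. If $B$ is a polynomial of degree $q$ on an interval, as in the experiments of [4], one can take $d\le q+1$ for every $\eta$. The bound (3.7) is then $r(\eta_j)+O\big((1+\Lambda)(q+1)(j+1)\log(2n/\eta_j)\big)$.

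## 4. Complexity results

In this section $T=[0,1]^m$ and $\theta=2m/(m+2s)$. The letters $c,c_1,c_2,\dots$ denote positive constants that depend only on $m$ and $s$.

### 4.1. Problems with smooth constraint matrices

COROLLARY 4.1. *Assume (A1), (A2) and (2.1), and let $B$ be $s$-smooth with constant $L\ge1$. The models can be chosen so that, for every $\epsilon\in(0,1]$, some stage ends at an iteration*

$$k\le r(\epsilon/4)+c\,(1+\Lambda)(L/\epsilon)^{\theta}\log 2n$$

*with $\nu(X_k)\le\epsilon$, $\ C\bullet X_k\ge v^*-\epsilon$ and $v(E_k)\le v^*+(1+\Lambda)\epsilon$.*

PROOF. Divide $T$ into $u^m$ equal cubes. On each cube, replace $B$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at the centre. The error is at most $c_1Lu^{-s}$. All the coefficients together span a space of dimension at most $c_2u^m$, where $c_2$ is a positive integer. So there is an $\eta$-model of size $c_2u^m$ as soon as $u^{s+m/2}\ge c_1L/\eta$.

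We may therefore use a size $d\le\min\{n^2,\bar d\}$, where $\bar d=c_3(L/\eta)^\theta$ and $c_3\ge1$. For such $d$,

$$\theta\,d\log(1/\eta)\le d\log\bar d=d\log d+d\log(\bar d/d)\le\bar d\,(2\log n+1).$$

Thus the $i$th term of the sum in (3.7) is at most $c_4(L/\eta_i)^\theta\log2n$. Sum this geometric series up to the first $j$ with $2\eta_j\le\epsilon$. For that $j$ we have $\eta_j>\epsilon/4$, and (3.6) completes the proof. ∎

The lower bounds use bump functions. Fix a smooth function $\chi$ with compact support in $(0,1)^m$, with $0\le\chi\le1$ and with value $1$ at the centre. Divide $T$ into $p=u^m$ equal cubes, and let $\chi_1,\dots,\chi_p$ be the rescaled copies of $\chi$ in these cubes. Their supports are disjoint, and rescaling multiplies the Hölder constant of order $s$ by $u^s$. Hence there is $c_0\le1/2$ such that, with

$$a=c_0u^{-s}=c_0p^{-s/m},\tag{4.1}$$

the function $a\sum_i\chi_i(t)Q_i$ is $s$-smooth with constant $1$ whenever all $\|Q_i\|\le2$.

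The following example shows that Corollary 4.1 fails without a rule for choosing $X_k$.

EXAMPLE 4.1. Let $n=p+1$, impose $\operatorname{tr}X=1$, and take

$$B(t)=a\sum_{i=1}^p\chi_i(t)e_ie_i^T,\qquad b=0,\qquad C=\operatorname{diag}(\mu_1,\dots,\mu_p,0),$$

where $a/p\ge\mu_1>\dots>\mu_p>0$. Then $v^*=0$. The multipliers $\mu_i/a$ at the centres of the cubes show that (A2) holds with $\Lambda\le1$.

Let $|E|<p$, and let $i$ be the first index such that $\chi_i$ vanishes on $E$. The unique maximiser of $C\bullet X$ on $M(E)$ is $e_ie_i^T$, and its violation is $a$. Exact solutions are admissible in [4]. So, for $\epsilon=a/2$, that algorithm can take order $\epsilon^{-m/s}$ iterations to produce a matrix with $\nu(X)\le\epsilon$. On the same problem, Corollary 4.1 with an exact search gives $O(\epsilon^{-\theta}\log(1/\epsilon))$ iterations, and $\theta<m/s$.

### 4.2. A hard semi-infinite eigenvalue problem

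The next bound holds for every discretisation, however it is found.

THEOREM 4.2. *For every integer $N\ge1$ and every $n\ge c_1\sqrt N$, there is a problem (SISDP) of order $n$ with the following properties. It satisfies (A1), (A2) and (2.1), with $E_1=\emptyset$, $\Lambda=1$ and $b=0$. The matrix $B$ is $s$-smooth with constant $1$. Finally,*

$$v(E)-v^*\ge c_2N^{-1/2-s/m}\qquad\text{for all } E\subset T\text{ with }|E|\le N.$$

PROOF. Let $p=u^m$ be the least $m$th power of an integer with $p\ge34^2N$. Let $n_0=2^\rho$ be the least power of two with $n_0^2\ge2p$, so that $n_0\le2\sqrt{2p}$.

Index the coordinates of $\mathbb R^{n_0}$ by $\mathbb F_2^\rho$. For $\alpha,\beta\in\mathbb F_2^\rho$ with $\alpha\cdot\beta=0$, consider the linear map $e_x\mapsto(-1)^{\beta\cdot x}e_{x+\alpha}$. It is an orthogonal involution, and hence symmetric. There are at least $n_0^2/2$ such maps, and they are pairwise orthogonal in the trace inner product. So we can choose $U_1,\dots,U_p\in S^{n_0}$ with $\|U_i\|=1$, $U_i\bullet U_i=n_0$ and $U_i\bullet U_j=0$ for $i\ne j$.

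For a unit vector $x$, Bessel's inequality gives $\sum_i(x^TU_ix)^2\le n_0$. Let $\xi_i$ be independent random signs. By Hoeffding's inequality,

$$\Pr\Big(\Big|\sum_i\xi_i\,x^TU_ix\Big|>3n_0\Big)\le2e^{-9n_0/2}.$$

The unit sphere has a $1/4$-net with at most $9^{n_0}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Since $2\cdot9^{n_0}e^{-9n_0/2}<1$, we can change the signs of the $U_i$ so that

$$\Big\|\sum_iU_i\Big\|\le6n_0\le17\sqrt p.\tag{4.2}$$

With $a$ as in (4.1), put

$$Q(t)=a\sum_{i=1}^p\chi_i(t)\big(\operatorname{diag}(U_i,-U_i)-I\big)\in S^{2n_0}.$$

Let $n\ge2n_0+2$, which holds if $c_1$ is large enough. For $X\in S^n$, let $Y$ be the principal block on the indices $3,\dots,2n_0+2$. Consider

$$
\max\ X_{11}-X_{22}\quad\text{s.t.}\quad
\begin{cases}
X_{11}+X_{22}=\tfrac12,\quad\operatorname{tr}Y=\tfrac12,\quad\operatorname{tr}X=1,\\
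X_{11}-X_{22}-Q(t)\bullet Y\le0,\quad t\in T,\\
X\succeq0.
\end{cases}
$$

This problem satisfies (A1), (2.1) and the smoothness requirement. Since $|Q(t)\bullet Y|\le1/2$, the minimax theorem gives, for nonempty finite $E$,

$$v(E)=\max_Y\ \min_{t\in E}\ Q(t)\bullet Y=\frac12\min_y\ \lambda_{\max}\Big(\sum_t y(t)Q(t)\Big),\tag{4.3}$$

where $y$ runs over the probability vectors on $E$.

The convex hull of $Q(T)$ is compact. So the same formula holds for $v^*$, with the minimum attained at a finitely supported $y$ on $T$. Use this $y$ as multiplier, give the equality $\operatorname{tr}Y=1/2$ the multiplier $2v^*$, and give the other equalities the multiplier zero. This verifies (A2) with $\Lambda=1$.

For a probability vector $y$, put $w_i=\sum_t y(t)\chi_i(t)$ and $\omega=\sum_i w_i\le1$. Then

$$\lambda_{\max}\Big(\sum_t y(t)Q(t)\Big)=a\Big(\Big\|\sum_i w_iU_i\Big\|-\omega\Big).$$

Take $y$ uniform on the centres of the cubes. By (4.2),

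$$v^*\le\frac a2\Big(\frac{17}{\sqrt p}-1\Big)\le\frac a2\Big(\frac1{2\sqrt N}-1\Big).$$

Now let $|E|\le N$. We may assume that $E$ is nonempty. For $y$ supported in $E$, at most $N$ of the $w_i$ are nonzero. Hence

$$\Big\|\sum_i w_iU_i\Big\|\ge\frac1{\sqrt{n_0}}\Big\|\sum_i w_iU_i\Big\|_F=|w|\ge\frac{\omega}{\sqrt N}.$$

By (4.3) and $\omega\le1$, we obtain $v(E)\ge\frac a2(N^{-1/2}-1)$. Therefore $v(E)-v^*\ge a/(4\sqrt N)$. Since $p\le2^m34^2N$, the result follows from (4.1). ∎

REMARK 4.1. Consider a method that starts from a fixed finite set and adds one index per iteration. By Theorem 4.2, it needs order $\epsilon^{-\theta}$ iterations in the worst case to reach $v(E_k)\le v^*+2\epsilon$, provided that $n\ge c\,\epsilon^{-\theta/2}$. In this range, Corollary 4.1 with an exact search is sharp up to the factor $\log2n$.

## 5. Conclusion

The scheme of [4] leaves the choice of inexact solutions open, and this choice determines its worst-case speed. For normalised $s$-smooth problems with bounded optimal multipliers and an exact search, solving the subproblems exactly can require order $\epsilon^{-m/s}$ iterations. The convex rule given here requires $O(\epsilon^{-2m/(m+2s)}\log2n)$, and for large $n$ no discretisation approximates the optimal value with a better worst-case exponent. We have not determined the exact power of $\log n$. The constants have not been optimised, and the practical cost of Step 2 remains to be studied.
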